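\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\BX}{\mathbf X}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\one}{\mathbf 1}

\title{Which Measures of Multivariate Dependency\\ Are Easiest to Estimate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much easier to estimate than Shannon's mutual information a dependency measure can be, if it is to keep the basic properties of mutual information. To do so we minimize the minimax risk over the measure itself. Let $m\ge2$ random vectors of dimensions $d_1,\dots,d_m$ have a positive $\eta$-H\"older joint density, and put $\rho_n(p)=n^{-1/2}+n^{-4\eta/(4\eta+p)}$. Among all measures that vanish exactly at independence and obey the data processing inequality in every argument, the best root mean square error is of order $\rho_n(\max_i d_i)$. It is attained by an explicit symmetric measure, the hypercube mutual information, which also tensorizes and is convex in the channel. In particular, the joint dependency of any fixed number of scalar variables can be estimated at the parametric rate when $\eta\ge1/4$. For two vectors, requiring in addition a chain rule, or concavity in just one input distribution, changes the best rate to $\rho_n(d_1+d_2)$, the rate of Shannon's measure. The lower bounds assume no formula for the measure and no continuity.
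\end{abstract}

\section{Introduction}

Feature selection, clustering and structure learning all require the dependency between random vectors to be estimated from data. Shannon's mutual information (MI) is the usual target because of its structure. It vanishes only at independence, cannot be increased by processing the vectors separately, is additive over independent copies, is convex in the channel and concave in the input, and has a chain rule. Its drawback is statistical: the rate at which it can be estimated is governed by the \emph{sum} of the dimensions of the vectors.

Yasaei Sekeh and Hero \cite{SH} responded by changing the target. They introduced the geometric mutual information (GMI), examined it for convexity, concavity, a chain rule and data processing, and estimated it with a minimal spanning tree. Their work raises a general question. Is there any measure that has these properties and is easier to estimate than MI? If so, which properties can be kept, and how much can be gained?

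In this paper we answer the question for H\"older densities of every order, with rates that are exact up to constants. Write
\begin{equation}\label{rho}
\rho_n(p)=n^{-1/2}+n^{-4\eta/(4\eta+p)},
\end{equation}
where $n$ is the sample size and $\eta$ is the smoothness. For two vectors the answer is a dichotomy. Data processing costs the \emph{larger} of the two dimensions: the best rate is $\rho_n(\max\{d_1,d_2\})$, and symmetry, convexity and tensorization come at no further cost. Concavity, or a chain rule, costs the \emph{sum}: the best rate is then $\rho_n(d_1+d_2)$, so no such measure improves on MI. The first half of the dichotomy holds for any number $m$ of vectors, with an exponent that does not depend on $m$.

\subsection{Related work}

Minimax theory usually treats one functional at a time. For smooth integral functionals of a density in dimension $d$, the rate $\rho_n(d)$ goes back to Birg\'e and Massart \cite{BM} and, at low smoothness, to Kerkyacharian and Picard \cite{KP}. Later estimators of divergences, entropy and MI \cite{KKPW,MSH,BSY} reach the parametric rate under smoothness that grows in proportion to the joint dimension. For the GMI, the bias bound in \cite{SH} has order $n^{-\eta^2/(d(1+\eta))}$, with $\eta\le1$.

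Distance covariance \cite{SRB} and copula kernel measures \cite{PGS} have dimension-free rates, but they violate the data processing inequality. Directed coefficients such as that of Azadkia and Chatterjee \cite{AC} are designed to respect processing of the predictor alone; see \cite{DH} for efficient estimation of measures of this kind.

The axiomatic study of dependency began with R\'enyi \cite{Re}, and Kinney and Atwal \cite{KA} tied data processing to the equitable treatment of different relationships. Some of R\'enyi's axioms are known to conflict with weak continuity \cite{MS,BD}. The work closest in aim to ours is that of Kong \cite{Ko}. It asks which data processing measures on finite alphabets have unbiased estimators from a fixed sample size, and proves that no nonzero polynomial family works across all alphabet sizes. These results do not give convergence rates for densities.

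Several of our tools are borrowed. The hypercube integral and its Cauchy--Schwarz inequalities come from hypergraph quasirandomness \cite{CHPS,CL}, and the same network defines entanglement monotones of quantum states \cite{GJK}. For $m=2$ our measure is a function of the canonical correlations, whose monotonicity under processing is known \cite{Cal}. Expanding about a pilot estimate and truncating over resolutions follows \cite{KP,RLTV}. Random sign mixtures are standard in lower bounds \cite{IS,BM}.

\subsection{Contribution}

There are three results.
\begin{itemize}
\item[(1)] We construct a data processing measure of the mutual dependency of $m$ vectors, and an estimator of it, whose convergence exponent involves only the largest single dimension. No logarithm is lost and no boundary correction is needed.
\item[(2)] We prove that no data processing measure which detects all dependence has a better rate.
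\item[(3)] We prove that the dimensions of the inputs in which a measure is concave add up in the lower bound. With $m-1$ concave inputs, Shannon's measure is already optimal.
\end{itemize}

\subsection{Organization}

Section \ref{sec:HMI} defines the new measure. Its properties, estimator and convergence rate are in Subsections \ref{sec:prop}--\ref{sec:rates}, and the optimization over all measures is in Subsection \ref{sec:minimax}. Section \ref{sec:GMI} returns to the GMI. Proofs are in the appendices.

Throughout, $d=\sum_i d_i$ and $d_*=\max_i d_i$. Positive constants $c,C$ may change from line to line and never depend on $n$. We identify a density with its law.

\section{The hypercube mutual information (HMI)}\label{sec:HMI}

Fix $m\ge2$. Let $P$ be the joint law of random vectors $\BX_1,\dots,\BX_m$, with marginals $P_i$. Let $\mathcal B$ be the class of such laws, in all dimensions and including discrete ones, for which the ratio
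\[
r=\frac{\mathrm dP}{\mathrm d(P_1\otimes\dots\otimes P_m)}
\]
exists and is bounded away from $0$ and $\infty$.

\begin{Definition}
A \emph{dependency measure} is a map $D:\mathcal B\to[0,\infty)$ with two properties.
\begin{itemize}
\item[(P1)] $D(P)=0$ if and only if $\BX_1,\dots,\BX_m$ are mutually independent.
\item[(P2)] $D$ does not increase when any one $\BX_i$ is passed through a Markov kernel.
\end{itemize}
It is \emph{convex in the channel} if, for each $i$, it is convex in the conditional law of $\BX_i$ given the other vectors, their joint law being fixed. It is \emph{concave in input $i$} if it is concave in $P_i$, the conditional law of the other vectors given $\BX_i$ being fixed. Both inequalities refer to finite mixtures within $\mathcal B$.
\end{Definition}

Shannon's measure $I(P)=\E\log r$ is the MI for $m=2$ and the total correlation in general. It has all of these properties.

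To define the new measure, consider the cube $\{0,1\}^m$ as a graph with edge set $\mathcal E$. Let $i(e)$ be the direction of the edge $e$, and let $e(a,i)$ be the edge of direction $i$ at the vertex $a$. Put an independent copy of $\BX_{i(e)}$ on every edge, and a copy of $r$ on every vertex. The \emph{hypercube mutual information} is
\begin{equation}\label{HMI}
H(P)=\int\prod_{a\in\{0,1\}^m}r\big(x_{e(a,1)},\dots,x_{e(a,m)}\big)\prod_{e\in\mathcal E}\mathrm dP_{i(e)}(x_e)-1 .
\end{equation}
If $P$ has density $f$, with marginal densities $f_i$, then
\begin{equation}\label{HMIf}
1+H(f)=\int\prod_{a\in\{0,1\}^m}f\big(x_{e(a,1)},\dots,x_{e(a,m)}\big)\prod_{e\in\mathcal E}\frac{\mathrm dx_e}{f_{i(e)}(x_e)} .
\end{equation}
Two factors in \eqref{HMIf} share at most one variable $x_e$. This is the reason the joint dimension will not appear in the rate.

\subsection{Properties of the hypercube mutual information}\label{sec:prop}

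The following theorem is proved in Appendix A.

\begin{Theorem}\label{thm:prop}
$H$ is a dependency measure. It is symmetric in the $m$ vectors and convex in the channel. If $(\BX_i)_i$ is independent of $(\BX_i')_i$, then
\[
1+H\big((\BX_i,\BX_i')_i\big)=\big(1+H((\BX_i)_i)\big)\big(1+H((\BX'_i)_i)\big).
\]
Thus $\log(1+H)$ is an additive dependency measure.
\end{Theorem}

For $m=2$ the cube is a $4$-cycle, so $H=\sum_{k\ge1}\varrho_k^4$. Here the $\varrho_k$ are the singular values of conditional expectation on centered functions, and $\varrho_1$ is the maximal correlation.

\subsection{The multiresolution estimator}

We reduce the problem to estimating forms
\begin{equation}\label{form}
\Lambda(g_1,\dots,g_L)=\int w(x)\prod_{l=1}^Lg_l(x_{A_l})\rd x .
\end{equation}
Here $x=(x_e)$ is a finite family of variables $x_e\in[0,1]^{p_e}$ with $p_e\le p$, the weight $w$ is known and bounded, and $g_l$ is a density of the variables indexed by $A_l$.

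Let $\Pi_j$ be the $L^2$ projection onto functions that are polynomials of degree less than $\eta$ on each dyadic cube of side $2^{-j}$. It acts on measures through its kernel. Put $\Pi_{-1}=0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. Let $J$ be the least integer with $2^J\ge n^{2/(4\eta+p)}$, and let $\vartheta=p/(p+\eta)$.

For $\mathbf j=(j_1,\dots,j_L)$, write $j_{(1)}\ge j_{(2)}\ge\cdots$ for the ordered entries, missing entries being zero. Put $\varsigma=j_{(3)}+\dots+j_{(L)}$ and
\[
\mathcal J=\big\{\mathbf j\in\{0,\dots,2J\}^L:\ 2j_{(2)}+\vartheta\varsigma\le2J\big\}.
\]
Given empirical measures $\widehat P_l$ of independent samples from the $g_l$, define
\begin{equation}\label{est}
\widehat\Lambda=\sum_{\mathbf j\in\mathcal J}\Lambda\big(\Delta_{j_1}\widehat P_1,\dots,\Delta_{j_L}\widehat P_L\big).
\end{equation}
The algorithm uses the bound $K$ of assumptions (A.1) and (A.2) below.

\medskip
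\noindent\textbf{Algorithm 1: estimator $\widehat H$ of the HMI.}
\begin{enumerate}
\item Set $p=d_*$. Split the data into $1+2^m+3|\mathcal E|$ parts of equal size, discarding any remainder. If $n$ is too small for this, return $0$.
\item Apply $\Pi_{\lceil J/2\rceil}$ to the empirical law of $\BX_i$ in the first part. Truncate the values to $[1/K,K]$ and call the result $\hat f_i$.
\item In \eqref{HMIf}, replace every $1/f_i$ by
$4/\hat f_i-6f_i/\hat f_i^{2}+4f_i^2/\hat f_i^{3}-f_i^3/\hat f_i^{4}$.
Expand the result into forms \eqref{form} whose factors are copies of $f$ and of the $f_i$.
\item Estimate each form by \eqref{est}, using a different remaining part for each factor. Return the sum of these estimates minus $1$.
\end{enumerate}

\subsection{Convergence rates}\label{sec:rates}

Fix $\eta>0$ and $K>1$. Let $\|f\|_\eta$ be the H\"older norm: the largest supremum norm of the derivatives of order at most $\lceil\eta\rceil-1$, plus the largest H\"older constant, of exponent $\eta+1-\lceil\eta\rceil$, of those of top order. The model $\Sigma$ consists of the densities on $\prod_i[0,1]^{d_i}$ such that
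\begin{itemize}
\item[(A.1)] $\|f\|_\eta\le K$;
\item[(A.2)] $f\ge1/K$.
\end{itemize}
For $m=2$ and $\eta\le1$ this is, up to constants, the model of \cite{SH} with cubes as supports. The minimax risk of a measure $D$, from $n$ independent observations, is
\[
R_n(D)=\inf_{\widehat D}\ \sup_{f\in\Sigma}\big(\E_f|\widehat D-D(f)|^2\big)^{1/2}.
\]

For a set $T$ of factors in \eqref{form}, define its \emph{overlap} by
\[
\ov(T)=\sum_{l\in T}|A_l|-\Big|\bigcup_{l\in T}A_l\Big| .
\]
When overlaps are small, the rate depends on the dimension of a single variable and not on the dimensions of the densities $g_l$.

\begin{Theorem}\label{thm:form}
Suppose that $\ov(T)\le|T|^2/4$ for every $T$, that $\|g_l\|_\eta\le K$ for every $l$, and that every sample has size at least $cn$. Then
\[
\big(\E|\widehat\Lambda-\Lambda(g_1,\dots,g_L)|^2\big)^{1/2}\le C\|w\|_\infty\,\rho_n(p).
\]
\end{Theorem}

The cube is bipartite, and this gives the overlap condition for the HMI. Theorems \ref{thm:form} and \ref{thm:upper} are proved in Appendices B and C.

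\begin{Theorem}\label{thm:upper}
For all $m\ge2$, $d_1,\dots,d_m\ge1$ and $\eta>0$,
\[
\sup_{f\in\Sigma}\big(\E_f|\widehat H-H(f)|^2\big)^{1/2}\le C\rho_n(d_*).
\]
For Shannon's measure, $R_n(I)\le C\rho_n(d)$.
\end{Theorem}

The second assertion is the classical rate, included to keep the paper self-contained. The first carries over to $\log(1+H)$, which is a Lipschitz function of $H\ge0$.

\subsection{Minimax choice of the measure}\label{sec:minimax}

Multiplying $D$ by a constant multiplies its risk, so a unit is needed. For $0<\kappa<1$, let $P^\circ$ be the law on $\{-1,1\}^m$ given by
\[
P^\circ(\sigma)=2^{-m}\big(1+\tfrac\kappa4\,\sigma_1\cdots\sigma_m\big).
\]
By (P1), every dependency measure has $D(P^\circ)>0$. The next theorem is proved in Appendix D.

\begin{Theorem}\label{thm:lower}
There are $\kappa,c>0$, depending only on $m,d_1,\dots,d_m,\eta$ and $K$, with the following property. Let $D$ be a dependency measure that is concave in every input of a possibly empty set $\mathcal I\subset\{1,\dots,m\}$, and let $q\notin\mathcal I$. Then, for every $n\ge1$,
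\[
R_n(D)\ \ge\ c\,D(P^\circ)\,\rho_n\Big(d_q+\sum_{i\in\mathcal I}d_i\Big).
\]
\end{Theorem}

Taking $\mathcal I=\emptyset$ and then $|\mathcal I|=m-1$, and using Theorems \ref{thm:prop} and \ref{thm:upper}, we obtain the main result.

\begin{Corollary}\label{cor}
Let $\mathcal D$ be the set of all dependency measures with $D(P^\circ)=1$. Let $\mathcal D_{\rm conc}$ consist of those that are concave in at least $m-1$ inputs. For every $\eta>0$ and all dimensions,
\[
\inf_{D\in\mathcal D}R_n(D)\asymp\rho_n\big(\max_id_i\big),
\qquad
\inf_{D\in\mathcal D_{\rm conc}}R_n(D)\asymp\rho_n\Big(\sum_id_i\Big).
\]
The two rates are attained by multiples of $H$ and of $I$, respectively.
\end{Corollary}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item A dependency measure with parametric rate exists if and only if $\eta\ge d_*/4$. One exists in $\mathcal D_{\rm conc}$ if and only if $\eta\ge d/4$. Since $c$ does not depend on $D$, it does not help to let the measure vary with $n$.
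\item Let $m=2$ and let $U$ take finitely many values. Write $D(\BX_1;\BX_2\mid U)$ for the average of $D$ over the conditional laws. A chain rule implies $D((U,\BX_1);\BX_2)\ge D(\BX_1;\BX_2\mid U)$. If $U$ is generated from $\BX_1$, then (P2) bounds the left side by $D(\BX_1;\BX_2)$, which is concavity in input $1$. So a chain rule also forces the lower bound $\rho_n(d_1+d_2)$.
\end{enumerate}

\section{Comparison with the geometric mutual information}\label{sec:GMI}

For $m=2$ and $0<\alpha<1$, the GMI of \cite{SH} is
\[
I_\alpha(P)=1-\int\frac{r}{\alpha r+1-\alpha}\rd P_1\rd P_2 .
\]
It is an $f$-divergence with a strictly convex generator, hence a dependency measure. The standard perturbation argument, given in Appendix E, shows that its rate is no better than that of MI.

\begin{Proposition}\label{prop}
For every $\alpha\in(0,1)$, $R_n(I_\alpha)\ge c\rho_n(d_1+d_2)$.
\end{Proposition}

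We do not deduce this from the concavity of the GMI stated in \cite[Theorem 1(i)]{SH}, because that statement fails in general. Take $\alpha=1/2$ and a channel with binary output and three inputs, whose success probabilities are $0,\frac12,1$. Parametrize the input law affinely by the overall success probability $t$ and the mass $\lambda$ of the middle input. Put
\[
a(u,t)=\frac{2ut}{u+t}+\frac{2(1-u)(1-t)}{2-u-t},\qquad
b(t)=a(\tfrac12,t)-\tfrac12a(0,t)-\tfrac12a(1,t).
\]
Then $1-I_{1/2}=t\,a(1,t)+(1-t)a(0,t)+\lambda b(t)$, whose Hessian has determinant $-b'(t)^2$. This is negative somewhere, since $b(0+)=1/6$ and $b(1/2)=1/3$. Replacing symbols by disjoint intervals gives the same example with densities.

Table 1 illustrates the gain from using the HMI.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Vectors & Shannon's measure & HMI\\
\hline
two, of dimension $4$ each & $n^{-1/3}$ & $n^{-1/2}$\\
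two, of dimension $6$ each & $n^{-1/4}$ & $n^{-2/5}$\\
twelve scalars & $n^{-1/4}$ & $n^{-1/2}$\\
nine, of dimension $4$ each & $n^{-1/10}$ & $n^{-1/2}$\\
\hline
\end{tabular}

\smallskip
Table 1: Minimax root mean square error for Lipschitz densities ($\eta=1$).
\end{center}

\section{Conclusion}

We have found the best convergence rate over all dependency measures that obey data processing. It is governed by the largest single dimension and is attained by the HMI. For two vectors the gain over Shannon's measure disappears once concavity in an input, or a chain rule, is required.

For $m\ge3$ and $1\le|\mathcal I|\le m-2$, we have not shown that Theorem \ref{thm:lower} is sharp. The results are about rates. Algorithm 1 needs $\eta$ and $K$, and its constants and running time grow quickly with $m$. An adaptive and computationally efficient version remains to be found.

\section{Appendices}

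Appendix A establishes the properties of the HMI. Appendices B and C prove the upper bounds, and Appendices D and E prove the lower bounds.

\subsection{Appendix A: Theorem \ref{thm:prop}}

\begin{proof}
Symmetry and the product formula are immediate from \eqref{HMI}.

For a bounded function $g$ and probability measures $\mu_i$, let $\Theta(g)$ be the integral in \eqref{HMI} with $g,\mu_i$ in place of $r,P_i$. Fix a direction $i$ and put $N=2^{m-1}$. Deleting the $N$ edges of direction $i$ splits the cube into two identical faces. Multiply the factors on one face and integrate over the edges of that face. The result is a function $W_g$ of the $N$ deleted variables, and
\begin{equation}\label{refl}
\Theta(g)=\|W_g\|^2_{L^2(\mu_i^{\otimes N})}.
\end{equation}
Let $T:L^2(\mu_i)\to L^2(\mu_i')$ be either a conditional expectation or a functional $h\mapsto\int hu\rd\mu_i$, with $u$ bounded and $\|u\|_2=1$. In the second case $\mu_i'$ is a point mass. Let $T$ act on the $i$th argument of $g$. Fubini's theorem gives $W_{Tg}=T^{\otimes N}W_g$. Since $\|T\|\le1$,
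\begin{equation}\label{mono}
\Theta(Tg)\le\Theta(g).
\end{equation}

\emph{Data processing.} A Markov kernel from $\BX_i$ to $\BX_i'$ replaces $r$ by $Tr$, where $Th(x')=\E[h(\BX_i)\mid\BX_i'=x']$. So \eqref{mono} gives (P2). Mapping all the vectors to constants gives $H\ge0$.

\emph{Independence.} If $r=1$, then $H=0$. Conversely, let $u_1,\dots,u_m$ be bounded functions of unit $L^2$ norm, and suppose that some $u_i$ has mean zero. Then $1$ and $u_i^{\otimes N}$ are orthonormal. Apply Bessel's inequality in \eqref{refl}, and then \eqref{mono} in the other directions:
\[
1+H\ \ge\ \langle W_r,1\rangle^2+\langle W_r,u_i^{\otimes N}\rangle^2\ \ge\ 1+\Big(\E\prod_ju_j(\BX_j)\Big)^{2^m}.
\]
If $H=0$, it follows that $\E\prod_ju_j(\BX_j)=0$ for bounded $u_j$ whenever one of them is centered. Splitting each factor into its mean and a centered part gives independence.

\emph{Convexity.} Let $P=\sum_b\pi_bP^b$, where the $P^b$ have ratios $r^b$ and agree on the vectors other than $\BX_i$. Let $\widetilde P$ be the law in which the label $b$ is appended to $\BX_i$. Its ratio equals $r^b$ when the label is $b$, and $H(P)\le H(\widetilde P)$ by (P2). For values $x,x'$ of the other $m-1$ vectors, put
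\[
h_b(x,x')=\int r^b(x,z)\,r^b(x',z)\rd P^b_i(z).
\]
Integrating out direction $i$ gives $1+H(\widetilde P)=\E\langle(h_{b_a})_a\rangle$. Here the labels $b_a$, $a\in\{0,1\}^{m-1}$, are independent with law $\pi$. The bracket is the $(m-1)$-dimensional cube integral with measures $P_j\otimes P_j$, $j\ne i$, and with the function $h_{b_a}$ at the vertex $a$.

Cauchy--Schwarz across one direction bounds such an integral by the geometric mean of the two integrals obtained by reflecting either face. Doing this once in each direction gives
\[
\langle(h_{b_a})_a\rangle\le\prod_a\big(1+H(P^{b_a})\big)^{1/N}\le\frac1N\sum_a\big(1+H(P^{b_a})\big).
\]
Taking expectations yields $H(P)\le\sum_b\pi_bH(P^b)$.
\end{proof}

\subsection{Appendix B: Theorem \ref{thm:form}}

\begin{proof}
Assume $\|w\|_\infty\le1$ and put $\delta=n^{-4\eta/(4\eta+p)}$. The choices of $J$ and $\vartheta$ give
\begin{equation}\label{scales}
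2^{-2\eta J}\le\delta,\qquad n^{-1}2^{pJ/2}\le C\delta,\qquad n^{-1}2^{pJ/(2\vartheta)}\le C\delta^{3/4}.
\end{equation}
In dimension $p'$, the kernel of $\Pi_j$ is bounded by $C2^{p'j}\one\{x\sim_j\xi\}$, where $\sim_j$ means lying in the same dyadic cube of side $2^{-j}$. With Taylor's theorem, this gives $\|g_l-\Pi_jg_l\|_\infty+\|\Delta_jg_l\|_\infty\le C2^{-\eta j}$.

\emph{Bias.} By independence, $\E\widehat\Lambda$ is \eqref{est} with $g_l$ in place of $\widehat P_l$. The same sum over all of $\{0,\dots,2J\}^L$ equals $\Lambda((\Pi_{2J}g_l)_l)$, which is within $C\delta$ of the target.

Group the indices according to the first position $l$ of their maximum and the values of all the other entries. Within a group, $j_{(2)}$ and $\varsigma$ are constant, so the group lies wholly inside or wholly outside $\mathcal J$. The entry $j_l$ runs from $j_{(2)}$ or $j_{(2)}+1$ up to $2J$. Its sum telescopes to a function bounded by $C2^{-\eta j_{(2)}}$. A group therefore contributes at most $C2^{-\eta(2j_{(2)}+\varsigma)}$. The omitted groups have $2j_{(2)}>2J-\vartheta\varsigma$. Summing first over $j_{(2)}$ bounds their total by
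\[
C2^{-2\eta J}\sum_{j_{(3)},\dots,j_{(L)}\ge0}2^{-\eta(1-\vartheta)\varsigma}\le C\delta .
\]

\emph{A second moment bound.} Let $\nu_l=\widehat P_l-g_l$. Fix a nonempty set $S$ of factors, levels $j_l$ for $l\in S$, and functions $h_l$ with $|h_l|\le1$ for $l\notin S$. We claim that
\begin{equation}\label{second}
\E\,\Lambda\big((\Pi_{j_l}\nu_l)_{l\in S},(h_l)_{l\notin S}\big)^2\le Cn^{-|S|}2^{p\,\Omega},
\qquad \Omega=\sum_{t\ge1}\ov\{l\in S:j_l\ge t\}.
\end{equation}
The form equals $\int\Phi\rd\bigotimes_{l\in S}\nu_l$ for a deterministic kernel $\Phi$. The samples are independent and the densities are bounded, so its second moment is at most $Cn^{-|S|}\int\Phi^2$, with Lebesgue measure.

Put $S_e=\{l\in S:e\in A_l\}$. The kernel bound for $\Pi_j$ factorizes over variables, so $|\Phi|\le C\prod_{e:S_e\ne\emptyset}\Phi_e$, where
\[
\Phi_e\big((\xi_{l,e})_{l\in S_e}\big)=\int\prod_{l\in S_e}2^{p_ej_l}\one\{x_e\sim_{j_l}\xi_{l,e}\}\rd x_e .
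\]
Different $\Phi_e$ involve different arguments, and each has integral $1$. Also $\Phi_e\le2^{p\,\Omega_e}$, where
\[
\Omega_e=\sum_{l\in S_e}j_l-\max_{l\in S_e}j_l=\sum_{t\ge1}\big(|\{l\in S_e:j_l\ge t\}|-1\big)_+ .
\]
Since $\sum_e\Omega_e=\Omega$, we obtain \eqref{second}. As $\Omega$ is nondecreasing in each level, the bound still holds when any $\Pi_{j_l}$ is replaced by $\Delta_{j_l}$.

\emph{Variance.} Write $\widehat\Lambda-\E\widehat\Lambda=\sum_{S\ne\emptyset}Z_S$, where $Z_S$ is \eqref{est} with $\nu_l$ in the positions of $S$ and $g_l$ elsewhere. The levels outside $S$ contribute the summable factor $C\prod_{l\notin S}2^{-\eta j_l}$. It is thus enough to fix these levels, replace their factors by functions $|h_l|\le1$, and bound the $L^2$ norm of the sum over the other levels. Note that $\mathcal J$ is closed under decreasing any entry.

If $|S|=1$, the sum telescopes to a single projection, and $\Omega=0$. The norm is at most $Cn^{-1/2}$.

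If $|S|=2$, then $\ov(S)\le1$, so $\Omega$ is at most the smaller of the two levels. Call it $t$; then $t\le j_{(2)}\le J$. Fix $t$ and the first position at which it occurs. The other level runs through an interval, and its sum telescopes to a difference of two projections. By \eqref{second} and \eqref{scales}, the norm is at most $Cn^{-1}\sum_{t\le J}2^{pt/2}\le C\delta$.

If $|S|\ge3$, we use that sets of at most one factor have no overlap, and that $\ov(T)\le|S||T|/4$ for $T\subset S$. Hence, for $\mathbf j\in\mathcal J$,
\[
\Omega\le\frac{|S|}4\sum_{t=1}^{j_{(2)}}|\{l:j_l\ge t\}|=\frac{|S|}4\,(2j_{(2)}+\varsigma)\le\frac{|S|J}{2\vartheta}.
\]
By \eqref{scales}, each term has norm at most $C\delta^{3|S|/8}\le C\delta^{9/8}$. There are at most $(2J+1)^L$ terms, and $(2J+1)^L\delta^{1/8}$ is bounded. The total is again at most $C\delta$.
\end{proof}

\subsection{Appendix C: Theorem \ref{thm:upper}}

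\begin{proof}
Let $g$ be a density in dimension at most $p$ that satisfies (A.1) and (A.2). Let $\hat g$ be its pilot estimate, as in step 2 of Algorithm 1, and put $j_0=\lceil J/2\rceil$. Before truncation, the bias at any point is at most $C2^{-\eta j_0}\le C\delta^{1/4}$. The noise is an average of independent centered variables whose size and variance are at most $C2^{pj_0}$. By \eqref{scales}, its fourth moment is at most $C(\delta^2+\delta^3)$. Truncation does not increase the error and makes it bounded. Therefore
\begin{equation}\label{pilot}
\E\Big(\int|\hat g-g|^4\Big)^2\le\sup_x\E|\hat g(x)-g(x)|^8\le C\delta^2 .
\end{equation}

\emph{The HMI.} Here $p=d_*$. The marginals of $f\in\Sigma$ satisfy (A.1) and (A.2). The polynomial in step 3 differs from $1/f_i$ by $(1-f_i/\hat f_i)^4/f_i$. All factors are bounded, so step 3 changes \eqref{HMIf} by at most $C\sum_i\int|\hat f_i-f_i|^4$. By \eqref{pilot}, this has $L^2$ norm at most $C\delta$.

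Conditionally on the pilots, there remain finitely many forms with uniformly bounded weights. We check the overlap condition. Let $T$ contain $a$ copies of $f$ and $b$ marginal factors. The copies of $f$ sit at distinct vertices of a bipartite graph, so they span at most $a^2/4$ edges. Each marginal factor adds at most $1$ to the overlap. Thus
\[
\ov(T)\le a^2/4+b\le(a+b)^2/4\qquad\text{if $b=0$ or $2a+b\ge4$.}
\]
In the remaining cases either $a=0$ or $a=b=1$, and then $\ov(T)\le|T|-1\le|T|^2/4$. Theorem \ref{thm:form} completes the proof for $H$.

\emph{Shannon's measure.} Take $p=d$ and write $I=\int f\log f-\sum_i\int f_i\log f_i$. In each term, replace $g\log g$ by its cubic Taylor polynomial about $\hat g$. The remainder is controlled by \eqref{pilot}. What is left is a sum of forms in a single variable, for which $\ov(T)=|T|-1$ when $T\neq\emptyset$. Theorem \ref{thm:form} applies again.
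\end{proof}

\subsection{Appendix D: Theorem \ref{thm:lower}}

We first record the usual testing bound.

\begin{Lemma}\label{lem}
Let $f\in\Sigma$ and let $F$ be a random element of $\Sigma$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $F$ is deterministic and $nK\|F-f\|_2^2\le1/20$.
\item[(b)] $F=f+\sum_t\omega_t\zeta_t$ is a finite sum, the $\omega_t$ are independent fair signs, the $\zeta_t$ have disjoint supports and integral zero, and $n^2K^2\sum_t\|\zeta_t\|_2^4\le1/20$.
\end{itemize}
Then some value of $F$ satisfies $|D(F)-D(f)|\le10R_n(D)$.
\end{Lemma}

\begin{proof}
Let $\chi^2$ be the chi-square divergence of $\E F^{\otimes n}$ from $f^{\otimes n}$. In case (a), $1+\chi^2=(1+\int(F-f)^2/f)^n\le e^{1/20}$. In case (b), with an independent copy $\omega'$ of $\omega$,
\[
1+\chi^2=\E\Big(1+\sum_t\omega_t\omega_t'\int\frac{\zeta_t^2}f\Big)^n\le\prod_t\cosh\big(nK\|\zeta_t\|_2^2\big)\le e^{1/20}.
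\]
So the total variation distance is at most $1/8$. Take $R>R_n(D)$ and an estimator of risk at most $R$. At every density its error exceeds $5R$ with probability at most $1/25$. Hence $|D(F)-D(f)|>10R$ has probability at most $2/25+1/8<1$. As $F$ has finitely many values, we may let $R\downarrow R_n(D)$.
\end{proof}

The idea of the proof is as follows. We find a smooth density at which a small step towards greater dependence raises $D$ by a definite amount. We then add an undetectable perturbation to that density, and show that conditioning and processing convert the perturbation into exactly this step.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Relabel the vectors so that $q=m$, and put $p=d_m+\sum_{i\in\mathcal I}d_i$. The constants $C$ below do not depend on $\kappa$ or $D$. We take $\kappa$ small enough for all the finitely many choices of $(\mathcal I,q)$.

\medskip
\emph{Step 1: a family of densities and two channels.}
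For $i<m$, write the first coordinate of $x_i$ as $(1+\sigma_iv_i)/2$, with $\sigma_i=\pm1$ and $v_i\in[0,1]$. Write the first coordinate of $x_m$ as $z/5$, with $z\in[0,5]$. For every $i$, let $y_i$ denote the other coordinates of $x_i$, if there are any. Put $\sigma=\sigma_1\cdots\sigma_{m-1}$. For a function $G$ of $v=(v_1,\dots,v_{m-1})$ with $|G|\le1/2$, define
\[
f_G=1+\sigma\,G(v)\cos2\pi z,\qquad D[G]=D(f_G).
\]
The density $f_G$ has uniform marginals and belongs to $\mathcal B$, and $D[0]=0$. All functions $G$ used below are bounded by $2^m\kappa\le1/2$.

Keep only $\sigma_i$ from each $\BX_i$ with $i<m$, and replace $\BX_m$ by a sign with conditional mean $\cos2\pi z$. By (P2),
\begin{equation}\label{unit}
D[G]\ge D(P^\circ)\qquad\text{whenever }\textstyle\int G=\kappa/2 .
\end{equation}

Call $G$ \emph{$\tau$-flat} if it depends only on $(\min\{v_i,\tau\})_{i<m}$. It is then also $\tau'$-flat for $\tau'\ge\tau$. Let $U_\tau$ be the uniform probability density on $[\tau,1]^{m-1}$.

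The \emph{merging channel} acts separately on each $x_i$ with $i<m$. It keeps $\sigma_i$, redraws $y_i$ uniformly, and redraws $v_i$ uniformly from $[\tau,1]$ if $v_i\ge\tau$. For $\tau$-flat $G$ and for $g$ supported in $[\tau,1]^{m-1}$, it gives
\begin{equation}\label{merge}
D[G+g]\ge D\big[G+({\textstyle\int}g)\,U_\tau\big].
\end{equation}

Fix a smooth $\phi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and satisfies $\phi(t)+\phi(-t)=1$. For $\tau+2\ell\le1/2$, the \emph{smoothing channel} reflects each $v_i$ about $\tau+\ell$ with probability $\phi(-|v_i-\tau-\ell|/\ell)$. It preserves the uniform law and moves only points of $[\tau,\tau+2\ell]$. It maps $U_{\tau+\ell}$ to
\[
V_{\tau,\ell}(v)=\prod_{i<m}\frac{\phi((v_i-\tau-\ell)/\ell)}{1-\tau-\ell}.
\]
This is a smooth, $(\tau+2\ell)$-flat probability density supported in $[\tau,1]^{m-1}$. For $\tau$-flat $G$ we obtain
\begin{equation}\label{smooth}
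D[G+\theta U_{\tau+\ell}]\ge D[G+\theta V_{\tau,\ell}].
\end{equation}

\medskip
\emph{Step 2: a smooth density at which $D$ must grow.}
Put $\lambda_j=2^{-2^{-j}}$ for $j\ge0$, so that $\lambda_{j-1}=\lambda_j^2$ and $1-\lambda_j\le2^{-j}$. Put $\ell_j=1/(16j^2)$ for $j\ge1$. We define pairs $(G,\tau)$ recursively. The only pair of level $0$ is $(0,1/4)$. A pair $(G,\tau)$ of level $j-1$ produces two pairs of level $j$:
\[
(G,\ \tau+\ell_j)\quad\text{and}\quad(G',\ \tau+2\ell_j),\qquad
G'=\lambda_jG+(1-\lambda_j)\kappa V_{\tau,\ell_j}.
\]
In every pair, $1/4\le\tau\le1/2$. The function $G$ is $\tau$-flat and vanishes when some $v_i\le1/4$. Its derivatives of order at most $\lceil\eta\rceil$ are bounded by $C\kappa\sum_j2^{-j}\ell_j^{-\lceil\eta\rceil}$. This series converges, so at every level
\begin{equation}\label{base}
\|f_G-1\|_\eta\le C\kappa .
\end{equation}

Let $\Gamma_j$ be the maximum, over pairs of level $j$, of
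\[
D[\lambda_jG+(1-\lambda_j)\kappa U_\tau]-D[G].
\]
By \eqref{unit}, $\Gamma_0\ge D(P^\circ)$. For a pair $(G,\tau)$ of level $j-1$, write $\lambda=\lambda_j$ and $\ell=\ell_j$. Then
\begin{align*}
D[G]+2\Gamma_j&\ge D[\lambda G+(1-\lambda)\kappa U_{\tau+\ell}]+\Gamma_j\\
&\ge D[G']+\Gamma_j&&\text{by \eqref{smooth}}\\
&\ge D[\lambda G'+(1-\lambda)\kappa U_{\tau+2\ell}]\\
&\ge D[\lambda^2G+(1-\lambda^2)\kappa U_\tau]&&\text{by \eqref{merge}.}
\end{align*}
Thus $\Gamma_{j-1}\le2\Gamma_j$, and hence
\begin{equation}\label{gain}
\Gamma_j\ge2^{-j}D(P^\circ).
\end{equation}

\medskip
\emph{Step 3: an undetectable perturbation.}
Let $k$ be the least even integer with $k\ge n^{2/(4\eta+p)}$, and let $j$ be the least integer with $2^j\ge k^{2\eta}$. Fix a pair $(G,\tau)$ of level $j$ that attains $\Gamma_j$. Put
\[
\gamma=\arccos\lambda_j,\qquad
\varepsilon=\tfrac52\kappa\tan(\gamma/2)=\tfrac52\kappa\sqrt{\frac{1-\lambda_j}{1+\lambda_j}}\le\tfrac52\kappa k^{-\eta}.
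\]
A \emph{bump} on a box means a rescaled copy of a fixed smooth nonnegative function with compact support in the open unit cube.

For $i<m$, let $k_i=k$ if $i\in\mathcal I$, and $k_i=1$ otherwise. Cut every side of $[\tau,1]\times[0,1]^{d_i-1}$ into $k_i$ equal parts, and index the resulting boxes by $b_i$. For $b=(b_i)_{i<m}$, let $\beta_b$ be a bump on the product box, in the variables $(v_i,y_i)_{i<m}$, whose average over that box is $(1-\tau)^{-(m-1)}$.

For the last vector, fix a smooth $\psi\ge0$ with compact support in $(0,2)$ and with $\sum_{l\in\mathbb Z}\psi(t-l)=1$. For $l=0,\dots,k-1$, put $o_l=l/k$ if $l$ is even and $o_l=2+l/k$ if $l$ is odd. The $2k$ intervals
\[
B_l^+=(o_l,\ o_l+2/k),\qquad B_l^-=B_l^++1
\]
are disjoint subsets of $(0,5)$. Divide $[0,1]^{d_m-1}$ into cubes $Q$ of side $1/k$, and let $\beta_Q'$ be a bump with average $1$ on $Q$. If $d_m=1$, there is one $Q$ and $\beta_Q'=1$. Define
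\[
\xi_{l,Q}(x_m)=-\sin(2\pi z)\,\big[\psi(k(z-o_l))-\psi(k(z-o_l-1))\big]\,\beta'_Q(y_m).
\]
These functions have disjoint supports and integral zero. With independent fair signs $\omega_{b,l,Q}$, put
\[
F=f_G+\varepsilon\,\sigma\sum_{b,l,Q}\omega_{b,l,Q}\,\beta_b\,\xi_{l,Q}.
\]
There are $k^p$ summands, and their supports are disjoint and of volume at most $Ck^{-p}$. For $t\le\lceil\eta\rceil$, the derivatives of order $t$ of $F-f_G$ are bounded by $C\varepsilon k^t$. Hence $\|F-f_G\|_\eta\le C\varepsilon k^\eta\le C\kappa$. By \eqref{base}, both $f_G$ and $F$ lie in $\Sigma$ when $\kappa$ is small. The quantity in Lemma \ref{lem}(b) is at most $Cn^2\varepsilon^4k^{-p}\le C\kappa^4$. We can therefore fix signs $\omega$ for which
\begin{equation}\label{hidden}
D(F)\le D[G]+10R_n(D).
\end{equation}

\medskip
\emph{Step 4: conditioning.}
For $i<m$ define
\[
\pi_{i,b_i}(x_i)=k_i^{d_i}\,\one\{(v_i,y_i)\text{ lies in box }b_i\}+\one\{v_i<\tau\}.
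\]
These are probability densities that do not involve $\sigma_i$, and their average over $b_i$ is $1$. For $i\notin\mathcal I$, the only one is the constant $1$.

The function $F-1$ averages to zero over $x_m$, and also over $\sigma_1$. So multiplying $F$ by $\pi_{i,b_i}$, for any set of indices $i$, gives a law in $\mathcal B$ whose ratio is $F$. Multiplication by $\pi_{i,b_i}$ does not change the conditional law of the other vectors given $\BX_i$. Put $F_b=F\prod_{i<m}\pi_{i,b_i}$. Using concavity in each input of $\mathcal I$ in turn, we find that $D(F)$ is at least the average of the $D(F_b)$. Fix $b$ with
\begin{equation}\label{cond}
D(F)\ge D(F_b).
\end{equation}
This is the only use of concavity. If $\mathcal I$ is empty, then $F_b=F$.

The merging channel maps each $\pi_{i,b_i}$ to the uniform density, and $\int\beta_b\prod_{i<m}\pi_{i,b_i}=1$. Since $G$ is $\tau$-flat, the channel maps $F_b$ to
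\begin{equation}\label{after}
1+\sigma\big[G(v)\cos2\pi z+\varepsilon U_\tau(v)\,\xi(x_m)\big],\qquad \xi=\sum_{l,Q}\omega_{b,l,Q}\,\xi_{l,Q}.
\end{equation}

\medskip
\emph{Step 5: processing the last vector.}
Under \eqref{after}, $\BX_m$ is uniform. Let $u=z\bmod1$. Define a sign $s$ by $s=\pm\omega_{b,l,Q}$ on $B_l^\pm\times Q$, and by an independent fair coin elsewhere.

Given $u$, the variable $z$ is uniform on five points, and $y_m$ is uniform and independent of $z$. The sets $B_l^+\times Q$ and $B_l^-\times Q$ differ by a unit shift in $z$ and carry opposite signs. So $s$ is fair and independent of $u$. On either of these two sets,
\[
\xi=-s\sin(2\pi u)\,\psi_l(u)\,\beta_Q'(y_m),\qquad \psi_l(u)=\sum_{t\in\mathbb Z}\psi(k(u+t)-l),
\]
and $\sum_{l=0}^{k-1}\psi_l=1$. For each value of $s$, exactly one of the two sets carries it. Summing over $l$ and $Q$ gives
\[
\E[\xi\mid u,s]=-\tfrac25\,s\sin2\pi u .
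\]

Now put $u'=u+s\gamma/(2\pi)\bmod1$. Then $u'$ is uniform and independent of $s$, and the addition formulas give
\[
\E[\cos2\pi z\mid u']=\cos\gamma\,\cos2\pi u',\qquad
\E[\xi\mid u']=\tfrac25\sin\gamma\,\cos2\pi u' .
\]
Replace $z$ by $u'$ plus an independent uniform element of $\{0,\dots,4\}$, and redraw $y_m$ uniformly. For our fixed $\omega$ and $b$, this is a Markov kernel acting on $\BX_m$ alone. It maps \eqref{after} to $f_{G^*}$, where
\[
G^*=\cos\gamma\;G+\tfrac25\varepsilon\sin\gamma\;U_\tau=\lambda_jG+(1-\lambda_j)\kappa U_\tau .
\]
By \eqref{cond} and (P2), $D(F)\ge D[G^*]=D[G]+\Gamma_j$. Combining this with \eqref{hidden} and \eqref{gain},
\[
10R_n(D)\ge\Gamma_j\ge\tfrac12k^{-2\eta}D(P^\circ)\ge c\,n^{-4\eta/(4\eta+p)}D(P^\circ).
\]

\medskip
\emph{Step 6: the parametric term.}
Let $G=\frac\kappa2V_{1/4,1/8}$. For small $\kappa$, the segment from the uniform density to $f_G$ lies in $\Sigma$. Divide it into at most $C\sqrt n$ pieces whose endpoints satisfy Lemma \ref{lem}(a). Summing over the pieces and using \eqref{unit} gives $D(P^\circ)\le D[G]\le C\sqrt n\,R_n(D)$. The two lower bounds together prove the theorem.
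\end{proof}

\subsection{Appendix E: Proposition \ref{prop}}

\begin{proof}
Theorem \ref{thm:lower} gives the term $n^{-1/2}$. Let $k=\lceil n^{2/(4\eta+d)}\rceil$. Let $h\ne0$ be smooth, with compact support in $(0,1)$ and integral zero. For $x=(x^1,\dots,x^d)$ and independent fair signs $\omega_b$, put
\[
F(x)=1+\kappa k^{-\eta}\sum_{b\in\{0,\dots,k-1\}^d}\omega_b\prod_{t=1}^dh(kx^t-b_t).
\]
For small $\kappa$, Lemma \ref{lem}(b) applies with $f=1$. The marginals of $F$ are uniform, so $r=F$. The function $t\mapsto1-t/(\alpha t+1-\alpha)$ vanishes at $1$, and its second derivative is bounded below by a positive constant on $[1/K,K]$. Since $\int(F-1)=0$, every choice of signs gives $I_\alpha(F)\ge c\|F-1\|_2^2\ge ck^{-2\eta}$. As $I_\alpha(1)=0$, the lemma gives $R_n(I_\alpha)\ge ck^{-2\eta}$.
\end{proof}

\end{document}
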